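# THE PRICE OF A CONTRACTIVE LINEAR CORRECTION STEP IN MULTI-BLOCK COUPLED CONVEX OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The proximal alternating direction method (PADM) of Liu, Xu, Sun and Han follows a Gauss–Seidel sweep over $N$ blocks by a correction that makes the iteration contractive. We determine what this property costs for stationary linear methods that have scalar coefficients and any finite memory, and that contract in some fixed quadratic norm. The cost is the error accumulated on quadratic test problems with two active blocks, where the uncorrected ADMM accumulates at most $1$. With the sweep of PADM, the least cost over all penalties, proximal weights and corrections is of order $\sqrt N$ under quadratic coupling and of order $N^{1/4}$ under a linear constraint. If the sweep may also be changed, the least cost under a linear constraint is of order $\log N$. This order is attained by a dyadic sweep, which converges on every linearly constrained convex problem with quadratic coupling that has a KKT point. We also show that PADM itself, with its self-adaptive stepsize and a scalar proximal matrix, can need $\Omega(\sqrt N)$ iterations on a problem with one active block.

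*Key words and phrases.* Multi-block ADMM, correction step, coupled quadratic function, lower bound, triangular truncation.

## 1. Introduction

We study splitting methods for the problem
$$
\min_x\ \theta(x):=\sum_{i=1}^N f_i(x_i)+\frac12x^THx\qquad\text{s.t.}\quad Ax:=\sum_{i=1}^NA_ix_i=b. \tag{1}
$$
Here $H$ is symmetric positive semidefinite and each $f_i$ is closed, proper and convex. Linear terms and constraints $x_i\in\mathcal X_i$ are included in $f_i$. Basis pursuit and the constrained LASSO have this form. In both, $N$ may be large while only a few blocks of the solution are nonzero.

The augmented Lagrangian of (1) is
$$
\mathcal L_\beta(x;\lambda)=\theta(x)-\lambda^T(Ax-b)+\frac\beta2\|Ax-b\|^2 .
$$
From $\omega^k=(x^k,\lambda^k)$, the PADM of Liu, Xu, Sun and Han [10] computes the predictor
$$
\begin{aligned}
\tilde x_i^k&=\arg\min_{x_i}\ \mathcal L_\beta(\tilde x_1^k,\dots,\tilde x_{i-1}^k,x_i,x_{i+1}^k,\dots,x_N^k;\lambda^k)+\tfrac12\|x_i-x_i^k\|_{Q_i}^2,\\
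\tilde\lambda^k&=\lambda^k-\beta(A\tilde x^k-b).
\end{aligned} \tag{2}
$$
Taking $Q_i=0$ and $\omega^{k+1}=\tilde\omega^k$ gives the direct ADMM. It converges for $N=2$ under mild assumptions [5], but it can fail for $N=3$ [4, 21]. PADM therefore adds a correction $\omega^{k+1}=\omega^k-\alpha_kM^T(\omega^k-\tilde\omega^k)$. When the $Q_i$ make a certain matrix $S$ positive definite, the distance to every KKT point is nonincreasing [10, Theorem 3.3]. Contraction in a suitable norm also underlies Gaussian back substitution [7], the proximal Jacobian ADMM [6] and the hybrid method of [22].

It has often been reported that convergent variants are slower than the direct ADMM [9, 16]. Lower bounds that grow with $N$ are known for particular methods: cyclic coordinate descent [17], and the Gaussian back substitution and symmetric Gauss–Seidel orders [20]. These are the closest earlier lower bounds known to us, and they leave open whether a better correction would remove the loss. For whole classes of stationary splittings, there are lower bounds on memory [11, 15], descriptions of nonexpansive schemes [1, 3, 18], and design procedures based on semidefinite programming [2].

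We ask how far PADM can be improved while the contraction property is kept. The answer is given in terms of a number $\Gamma$, defined in (6), which measures the error accumulated when only two blocks are active. The direct ADMM has $\Gamma\le1$ for every $N$. For the contractive stationary linear methods of Definition 2.1 and $N\ge6$, the least possible $\Gamma$ satisfies the following bounds.

| Sweep | Linear constraint | Quadratic coupling |
|---|---|---|
| (2), any penalty and proximal weights | $\frac13N^{1/4}\le\Gamma\le80N^{1/4}$ | $\frac16\sqrt N\le\Gamma\le80\sqrt N$ |
| arbitrary | $\frac1{2\pi}\ln N\le\Gamma\le80\lceil\log_2N\rceil$ | $\Gamma\le80\lceil\log_2N\rceil$ |

Under a linear constraint, each of three common choices forces $\Gamma\ge\sqrt N/4$: the condition $S\succ0$ of [10], the sweep (2) without proximal terms, and a Jacobian sweep. Thus blocks that never move slow down every method in the class, but a suitable sweep reduces the loss from a power of $N$ to $\log N$.

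The upper bounds come from one algorithm for the general problem (1). With the dyadic sweep, its ergodic estimates involve $\log N$ and the sum of the block norms of a solution. Estimates of this $\ell_1$ type are familiar from non-Euclidean proximal methods [13]. Here they are obtained with fixed parameters and ordinary ADMM subproblems.

Section 2 defines the class of methods and states the algorithm. Section 3 proves the lower bounds, and Section 4 analyzes the algorithm. Section 5 treats the two optimal sweeps and the self-adaptive stepsize of PADM. Section 6 concludes.

Throughout, $\|v\|_G^2=v^TGv$, $\mathbf 1$ is the all-ones vector, and $e_i$ is the $i$th unit vector. The matrix $L$ has ones on and below the diagonal and zeros elsewhere. A scalar matrix acts on a list of vectors blockwise, so $(Ry)_i=\sum_jR_{ij}y_j$.

## 2. Contractive methods and a new correction step

The lower bounds use two special cases of (1), with $x_i\in\mathbb R^m$:
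$$
(\mathrm M_0)\quad\min\sum_if_i(x_i)\ \ \text{s.t.}\ \sum_ix_i=0,
\qquad\qquad
(\mathrm M_1)\quad\min\sum_if_i(x_i)+\frac12\Big\|\sum_ix_i\Big\|^2 .
$$
For $\eta\in\{0,1\}$, the KKT conditions of $(\mathrm M_\eta)$ are
$$
\lambda\in\partial f_i(x_i)\quad(i=1,\dots,N),\qquad\sum_ix_i+\eta\lambda=0. \tag{3}
$$

**Definition 2.1.** A *stationary linear method* for $(\mathrm M_\eta)$ has a state $z\in(\mathbb R^m)^p$, for some $p$, and iterates
$$
u^{k+1}=Bz^k-Rx^{k+1},\qquad u_i^{k+1}\in\partial f_i(x_i^{k+1}),\qquad z^{k+1}=Ez^k+Fx^{k+1}. \tag{4}
$$
The real matrices $B,R,E,F$ may depend on $N$, but not on $m$ or the $f_i$. The *sweep matrix* $R$ is lower triangular with positive diagonal, so (4) determines the blocks in turn, by one proximal step each. The method is *contractive* if there is a $p\times p$ matrix $G\succ0$ such that, for all $m$ and all $f_i$:

1. At a fixed point, $u=\mathbf 1\lambda$ for some $\lambda$, and $(x,\lambda)$ satisfies (3). Every solution of (3) arises from a fixed point in this way.
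2. $\|z^{k+1}-z^*\|_G\le\|z^k-z^*\|_G$ for every state $z^k$ and every fixed point $z^*$.

**Remark 2.2.** Consider (2) with $Q_i=q_iI$, followed by any fixed linear correction with scalar coefficients. The correction may use finitely many past iterates or auxiliary variables. The resulting method has the form (4), where $x^{k+1}$ stands for the predictor $\tilde x^k$ and
$$
R=tL+\operatorname{diag}(q_1,\dots,q_N),\qquad t=\beta\ \text{ for }(\mathrm M_0),\qquad t=1\ \text{ for }(\mathrm M_1). \tag{5}
$$
A Jacobian sweep corresponds to $t=0$. PADM with a small constant stepsize is contractive with $G=I$.

A *test problem* has $m=1$ and is specified by indices $i\ne j$ and numbers $c_i,c_j\in[-1,1]$:
$$
f_i(x_i)=\tfrac12(x_i-c_i)^2,\qquad f_j(x_j)=\tfrac12(x_j-c_j)^2 .
$$
Every other $f_l$ is the indicator of $\{0\}$. The unique KKT point has $\lambda^*=-(c_i+c_j)/(2+\eta)$, $x_i^*=c_i+\lambda^*$ and $x_j^*=c_j+\lambda^*$. Starting the method at $z^0=0$, we define
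$$
\Gamma:=\sup_{\text{test problems}}\ \sup_{k\ge1}\ \Big\|\sum_{l=1}^k(x^l-x^*)\Big\|_1 . \tag{6}
$$
Thus $\Gamma$ is the best constant in the estimate $\|\bar x^k-x^*\|_1\le\Gamma/k$, where a bar denotes the average over iterations $1,\dots,k$. It also limits linear rates: if $\|x^k-x^*\|_1\le C\rho^k$ on all test problems, with $\rho<1$, then $C/(1-\rho)\ge\Gamma$.

**Remark 2.3.** The direct ADMM with $\beta=1$ has $\Gamma\le1$. Let $i<j$. On $(\mathrm M_0)$, the error of block $i$ is $c_j/2$ after the first iteration and zero afterwards, and the errors of block $j$ are $c_i/4,c_i/8,\dots$. On $(\mathrm M_1)$, each active block receives $-1/2$ times the error of the other, and $|x_j^*|\le1$.

**Remark 2.4.** For a contractive method the sequence $u^k$ is bounded. The indicators in a test problem can therefore be replaced by $\nu|x_l|$, with $\nu$ large, without changing the iterates or the solution. So the lower bounds also hold for sparse $\ell_1$-regularized problems.

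We now return to (1). Write $H=P^TP$ with $P=(P_1,\dots,P_N)$, and put
$$
K_i=\begin{pmatrix}\sqrt\beta A_i\\P_i\end{pmatrix}.
$$
For a vector $\mu$ with the same row partition, $\mu'$ and $\mu''$ denote its upper and lower parts.

**Algorithm 1.** Choose $\beta>0$ and a lower triangular $N\times N$ matrix $R$ with $\Sigma:=R+R^T\succ0$. Choose $\varepsilon>0$, or $\varepsilon=0$ if every $K_i$ has full column rank. Set $z^0=0$ and $x^0=0$.

*Step 1 (prediction).* For $i=1,\dots,N$, compute
$$
x_i^{k+1}=\arg\min_{x_i}\Big\{f_i(x_i)-\Big\langle z_i^k-\sum_{j<i}R_{ij}y_j^{k+1},K_ix_i\Big\rangle+\frac{R_{ii}}2\|K_ix_i\|^2+\frac\varepsilon2\|x_i-x_i^k\|^2\Big\}
$$
and $y_i^{k+1}=K_ix_i^{k+1}$. Put $u^{k+1}=z^k-Ry^{k+1}$.

*Step 2 (correction).* Find $(w^{k+1},\mu^{k+1})=(w,\mu)$ from
$$
R^Tw+\mathbf 1\mu=u^{k+1},\qquad\sum_iw_i=\begin{pmatrix}\sqrt\beta(Ax^{k+1}-b)\\Px^{k+1}+\mu''\end{pmatrix}. \tag{7}
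$$
Set $z^{k+1}=z^k-\frac12\Sigma w$ and $\lambda^{k+1}=\sqrt\beta\mu'$.

**Remark 2.5.** System (7) has an explicit solution. With $s=\mathbf 1^TR^{-T}\mathbf 1>0$ and $v=\mathbf 1^TR^{-T}u^{k+1}$,
$$
\mu'=\frac{v'-\sqrt\beta(Ax^{k+1}-b)}s,\qquad\mu''=\frac{v''-Px^{k+1}}{1+s},\qquad w=R^{-T}(u^{k+1}-\mathbf 1\mu).
$$
Algorithm 1 is a Douglas–Rachford iteration with a nonsymmetric metric, in the spirit of the frameworks in [3, 18]. Our contribution on this side is the choice of $R$ and the proof that the resulting dependence on $N$ is optimal.

## 3. Lower bounds

In this section the method (4) is contractive for $(\mathrm M_\eta)$, $N\ge2$, and $\Sigma=R+R^T$. We may assume $\Gamma<\infty$. The first lemma turns contraction into a dissipation inequality in the sense of Willems [19].

**Lemma 3.1.** *There is $\sigma\ge0$ such that, for all $z\in\mathbb R^p$ and $x\in\mathbb R^N$,*
$$
\|z\|_G^2-\|Ez+Fx\|_G^2-2\sigma\,x^T(Bz-Rx)\ge0. \tag{8}
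$$

**Proof.** Put $u=Bz-Rx$ and suppose that $s:=x^Tu>0$. Define
$$
\hat\lambda=1,\quad\hat x_i=\frac sN-u_ix_i\quad\text{if }\eta=0;\qquad\qquad
\hat\lambda=\sqrt s,\quad\hat x_i=-\frac{u_ix_i}{\sqrt s}\quad\text{if }\eta=1.
$$
In both cases $\sum_i\hat x_i+\eta\hat\lambda=0$ and $u_ix_i+\hat\lambda\hat x_i\ge0$ for every $i$. Property 1, applied to linear functions of slope $\hat\lambda$, gives $\hat z$ with $\hat z=E\hat z+F\hat x$ and $B\hat z-R\hat x=\hat\lambda\mathbf 1$.

Now take $m=2$, $X_i=(x_i,\hat x_i)$, $U_i=(u_i,\hat\lambda)$ and
$$
f_i(y)=\max\{0,\ U_i^T(y-X_i)\}.
$$
Then $U_i\in\partial f_i(X_i)$, so one iteration maps the state $(z,\hat z)$ to $(Ez+Fx,\hat z)$. Since $U_i^TX_i\ge0$, we also have $0\in\partial f_i(0)$, so the zero state is fixed. Property 2 yields $\|Ez+Fx\|_G\le\|z\|_G$.

Property 1 with $f_i=0$, $x=e_1-e_2$ and $\lambda=0$ shows that $B\ne0$. Taking $x$ to be a small positive multiple of some $Bz\ne0$, we see that the quadratic form $x^T(Bz-Rx)$ has a positive value. Each of its zeros is then a limit of points where it is positive. Hence
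$$
x^T(Bz-Rx)\ge0\quad\Longrightarrow\quad\|z\|_G^2-\|Ez+Fx\|_G^2\ge0 .
$$
The S-lemma [14] states that if a quadratic form $g_1$ takes a positive value, and a quadratic form $g_0$ is nonnegative wherever $g_1$ is, then $g_0-\tau g_1\ge0$ for some $\tau\ge0$. This gives (8). $\square$

The next lemma eliminates the state, the norm and the correction.

**Lemma 3.2.** *For all $\xi\in\mathbb R^N$ and all $i,j$,*
$$
\big((R\xi)_i-(R\xi)_j\big)^2\le\Gamma\,\xi^T\Sigma\xi . \tag{9}
$$
*If $\eta=0$, then also*
$$
(\mathbf 1^T\xi)^2\le\Gamma\,\xi^T\Sigma\xi . \tag{10}
$$

**Proof.** For $i\neq j$ we use two test problems.

- (a) $(c_i,c_j)=(1,-1)$. Here $x^*=e_i-e_j$ and $\lambda^*=0$.
- (b) $\eta=0$ and $(c_i,c_j)=(-1,-1)$. Here $x^*=0$ and $\lambda^*=1$.

In either case the iteration is affine, and $\{z^k\}$ is bounded by Definition 2.1. Let $z^*$ be a cluster point of the averages $\bar z^k$. It is a fixed point, so property 1 gives
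$$
z^*=Ez^*+Fx^*,\qquad Bz^*-Rx^*=\lambda^*\mathbf 1 .
$$
Since $\lambda^*\mathbf 1^Tx^*=0$, the positive semidefinite form in (8) vanishes at $(z^*,x^*)$. This point therefore lies in its kernel, which means that
$$
(z^*)^TG(z-Ez-Fx)=\sigma\big[(x^*)^T(Bz-Rx)+\lambda^*\mathbf 1^Tx\big]\qquad\text{for all }z,x. \tag{11}
$$

First apply (11) to $(z,x)=(z^{l-1},x^l)$. The bracket equals $(x_i^l-x_i^*)-(x_j^l-x_j^*)$ in case (a), and $(x_i^l-x_i^*)+(x_j^l-x_j^*)$ in case (b). Summing over $l\le k$ and using $z^0=0$, we obtain $|(z^*)^TGz^k|\le\sigma\Gamma$. Averaging and passing to the cluster point gives
$$
\|z^*\|_G^2\le\sigma\Gamma .
$$
In particular $\sigma>0$. Otherwise case (a) would give $z^*=0$ and hence $R(e_i-e_j)=0$, although $R$ is invertible.

Next apply (8) and (11) to $(z,x)=(0,\xi)$. They give $\|F\xi\|_G^2\le\sigma\xi^T\Sigma\xi$ and
$$
\sigma^2\big((x^*)^TR\xi-\lambda^*\mathbf 1^T\xi\big)^2=\big((z^*)^TGF\xi\big)^2\le\sigma^2\,\Gamma\,\xi^T\Sigma\xi .
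$$
Cases (a) and (b) are (9) and (10), respectively. $\square$

**Theorem 3.3.** *Let $N\ge6$, and let a contractive stationary linear method have sweep matrix $R=tL+\operatorname{diag}(q_i)$, with $t\ge0$ and $t+q_i>0$.*

1. *For $(\mathrm M_1)$ and $t=1$, we have $\Gamma\ge\sqrt N/6$.*
2. *For $(\mathrm M_0)$, we have $\Gamma\ge N^{1/4}/3$.*
3. *For $(\mathrm M_0)$, we have $\Gamma\ge\sqrt N/4$ if $t=0$, or all $q_i=0$, or $\operatorname{diag}(t+2q_i)\succ t\mathbf 1\mathbf 1^T$. The last condition is the hypothesis $S\succ0$ of [10].*

**Proof.** We have
$$
\xi^T\Sigma\xi=t(\mathbf 1^T\xi)^2+\sum_i(t+2q_i)\xi_i^2 .
$$
For $i\ge2$, take $\xi=e_i$ and $j=1$ in (9). This gives $t+q_i\le2\Gamma$, and hence
$$
t+2q_i\le4\Gamma\qquad(i\ge2). \tag{12}
$$
Let $n=\lfloor(N-2)/2\rfloor\ge N/4$. Let $\xi$ equal $1/n$ in positions $2,\dots,n+1$, equal $-1/n$ in positions $n+3,\dots,2n+2$, and vanish elsewhere. Then $\mathbf 1^T\xi=0$, $(R\xi)_1=0$ and $(R\xi)_{n+2}=t$. By (9),
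$$
t^2\le\frac{8\Gamma}N\max_{i\ge2}(t+2q_i). \tag{13}
$$
Together with (12), this gives $t\le6\Gamma/\sqrt N$, which proves part 1.

For $(\mathrm M_0)$, insert $\xi^\circ=(\mathbf 1-e_1)/(N-1)$ in (10) and use (12):
$$
1\le\Gamma t+\frac{4\Gamma^2}{N-1}. \tag{14}
$$
The right side is at most $9\Gamma^2/\sqrt N$, which proves part 2.

In each case of part 3 we have $t\le8\Gamma/N$. This is trivial for $t=0$, and it follows from (13) when all $q_i=0$. In the last case, testing the matrix inequality on $\xi^\circ$ gives $t<4\Gamma/(N-1)$. Now (14) yields $1\le16\Gamma^2/N$. $\square$

For an arbitrary sweep, the obstruction is the logarithmic growth of triangular truncation [8]. We use the standard nuclear norm argument for it; see [12].

**Theorem 3.4.** *Every contractive stationary linear method for $(\mathrm M_0)$ has $\Gamma\ge\frac1{2\pi}\ln N$.*

**Proof.** For $j=2,\dots,N$, let $h^j=e_j+\dots+e_N$ and $\xi^j=R^{-1}h^j$. Since $R$ is lower triangular, $\xi^j$ vanishes before position $j$. Therefore
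$$
\mathbf 1^T\xi^j=(h^j)^T\xi^j=\tfrac12(\xi^j)^T\Sigma\xi^j .
$$
The matrix $\Sigma$ is positive semidefinite by the proof of Lemma 3.2, and (10) now gives $\|\Sigma^{1/2}\xi^j\|\le2\sqrt\Gamma$.

By (9), there are vectors $a^i$ with $\|a^i\|\le\sqrt\Gamma$ such that $(R\xi)_i-(R\xi)_1=(a^i)^T\Sigma^{1/2}\xi$ for all $\xi$. For $2\le i,j\le N$, the number $(a^i)^T\Sigma^{1/2}\xi^j$ is $1$ if $i\ge j$ and $0$ otherwise. Thus the matrix $L$ of order $n=N-1$ is a product of two matrices with Frobenius norms at most $\sqrt{n\Gamma}$ and $2\sqrt{n\Gamma}$. Its nuclear norm is consequently at most $2n\Gamma$.

The tridiagonal matrix $(LL^T)^{-1}$ has eigenvalues $4\sin^2\frac{(2l-1)\pi}{4n+2}$ for $l=1,\dots,n$. Hence
$$
2n\Gamma\ge\sum_{l=1}^n\frac1{2\sin\frac{(2l-1)\pi}{4n+2}}\ge\frac{2n+1}\pi\sum_{l=1}^n\frac1{2l-1}\ge\frac n\pi\ln(2n+1).\qquad\square
$$

## 4. Convergence of Algorithm 1

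**Assumption 4.1.** Problem (1) has a KKT point $(x^*,\lambda^*)$, that is, $Ax^*=b$ and $A_i^T\lambda^*-(Hx^*)_i\in\partial f_i(x_i^*)$ for all $i$.

Lemma 3.2 suggests how a sweep should be measured. Let $\chi=\chi(R)$ be the least number such that
$$
(\mathbf 1^T\xi)^2\le\chi\,\xi^T\Sigma\xi,\qquad(R\xi)_i^2\le\chi\,\xi^T\Sigma\xi\qquad\text{for all }\xi\text{ and }i.
$$
Since $R^T\Sigma^{-1}R=R-R\Sigma^{-1}R=R\Sigma^{-1}R^T$, we have
$$
\|\mathbf 1\|_{\Sigma^{-1}}\le\sqrt\chi,\qquad\|Re_i\|_{\Sigma^{-1}}=\|R^Te_i\|_{\Sigma^{-1}}\le\sqrt\chi. \tag{15}
$$
Given a KKT point, put $\mu^*=(\lambda^*/\sqrt\beta,\,-Px^*)$, $y_i^*=K_ix_i^*$ and $z^*=\mathbf 1\mu^*+Ry^*$. Define
$$
\begin{aligned}
V_k&=\|z^k-z^*\|_{\Sigma^{-1}}^2+\frac\varepsilon2\|x^k-x^*\|^2,\\
\Psi(x)&=\sum_i\big[f_i(x_i)-f_i(x_i^*)-\langle K_i^T\mu^*,x_i-x_i^*\rangle\big].
\end{aligned}
$$
The function $\Psi$ is convex, and it is nonnegative because $K_i^T\mu^*\in\partial f_i(x_i^*)$.

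**Lemma 4.2.** *Under Assumption 4.1, Algorithm 1 satisfies*
$$
V_k-V_{k+1}\ge\tfrac14\|w^{k+1}\|_\Sigma^2+\tfrac\varepsilon2\|x^{k+1}-x^k\|^2+\Psi(x^{k+1})+\|(\mu^{k+1})''+Px^*\|^2. \tag{16}
$$

**Proof.** We omit the index $k+1$ on $x,y,u,w,\mu$. The update of $z$ gives
$$
\|z^k-z^*\|_{\Sigma^{-1}}^2-\|z^{k+1}-z^*\|_{\Sigma^{-1}}^2=\langle z^k-z^*,w\rangle-\tfrac14\|w\|_\Sigma^2 .
$$
Insert $z^k-z^*=u-\mathbf 1\mu^*+R(y-y^*)$ and use the first equation of (7):
$$
\langle z^k-z^*,w\rangle=\tfrac12\|w\|_\Sigma^2+\langle u-\mathbf 1\mu^*,y-y^*\rangle+\Big\langle\mu-\mu^*,\sum_i(w_i-y_i+y_i^*)\Big\rangle .
$$
By the second equation of (7), the last sum is $(0,\ \mu''+Px^*)$. The last inner product is therefore $\|\mu''+Px^*\|^2$. Finally, Step 1 gives $K_i^Tu_i-\varepsilon(x_i-x_i^k)\in\partial f_i(x_i)$, so
$$
\langle u-\mathbf 1\mu^*,y-y^*\rangle\ge\Psi(x)+\tfrac\varepsilon2\big(\|x-x^k\|^2+\|x-x^*\|^2-\|x^k-x^*\|^2\big).
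$$
Combining these relations proves (16). $\square$

**Theorem 4.3.** *Under Assumption 4.1, the sequence $(x^k,\lambda^k)$ of Algorithm 1 converges to a KKT point of (1). For any KKT point, put*
$$
\Delta=\|\mu^*\|+\sum_i\|K_ix_i^*\|,\qquad D^2=\chi\Delta^2+\frac\varepsilon2\|x^*\|^2 .
$$
*Then, for all $k\ge1$,*
$$
\sqrt\beta\,\|A\bar x^k-b\|\le\frac{4\sqrt\chi D}k,\qquad
0\le\theta(\bar x^k)-\theta(x^*)-(\lambda^*)^T(A\bar x^k-b)\le\frac{D^2}k+\frac{16\chi D^2}{k^2}.
$$

**Proof.** By (16), $\{z^k\}$ is bounded, $w^k\to0$ and $\varepsilon(x^{k+1}-x^k)\to0$. The sequence $\{x^k\}$ is also bounded. For $\varepsilon>0$ this follows from (16), and for $\varepsilon=0$ the vector $x^{k+1}$ is a Lipschitz function of $z^k$. Hence $(x^k,\mu^k)$ has a cluster point. By (7) and the closedness of the graphs of the $\partial f_i$, this cluster point gives a KKT point.

Define $V_k$ with that KKT point. Since $z^k=u^k+Ry^k-\frac12\Sigma w^k$, a subsequence of $V_k$ tends to zero, and monotonicity gives $V_k\to0$. Thus $z^k$ converges. So does $x^k$, by the same two cases as above, and then so does $\mu^k$.

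Now fix any KKT point. By (15), $\|z^*\|_{\Sigma^{-1}}\le\sqrt\chi\Delta$. Hence $V_0\le D^2$ and $\|z^k\|_{\Sigma^{-1}}\le2D$. Since $k\bar w^k=-2\Sigma^{-1}z^k$, we get $\|\bar w^k\|_\Sigma\le4D/k$. Using (15) again,
$$
\Big\|\sum_i\bar w_i^k\Big\|\le\frac{4\sqrt\chi D}k,\qquad\|(R^T\bar w^k)_i\|\le\frac{4\sqrt\chi D}k. \tag{17}
$$
The first inequality and (7) give the feasibility bound.

The Lagrangian gap in the statement equals $\Psi(\bar x^k)+\frac12\|P(\bar x^k-x^*)\|^2$. By (7), it is at most
$$
\Psi(\bar x^k)+\|(\bar\mu^k)''+Px^*\|^2+\Big\|\sum_i\bar w_i^k\Big\|^2 .
$$
By (16) and convexity, the first two terms sum to at most $D^2/k$. The third is bounded by (17). $\square$

On $(\mathrm M_0)$ and $(\mathrm M_1)$ we run Algorithm 1 with $K_i=I$ and $\varepsilon=0$, absorbing the penalty into $R$. It then has the form (4). Its fixed points are exactly the states with $w=0$, which are the points $z^*$ associated with KKT points. By Lemma 4.2 it is contractive, with $G=\Sigma^{-1}$.

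**Corollary 4.4.** *On both models, Algorithm 1 has $\Gamma\le40\chi(R)$.*

**Proof.** For a test problem, $\Delta$ is a convex function of $(c_i,c_j)$ that is at most $2$ at the corners of $[-1,1]^2$. Thus $D\le2\sqrt\chi$. Let $\delta_l=\bar x_l^k-x_l^*$ and $\delta=\bar\mu^k-\mu^*$. Averaging (7) gives
$$
\delta_i-\delta=(R^T\bar w^k)_i,\qquad\delta_j-\delta=(R^T\bar w^k)_j,\qquad\delta_i+\delta_j+\eta\delta=\mathbf 1^T\bar w^k .
$$
By (17), each right side has absolute value at most $8\chi/k$. Hence $|\delta|\le12\chi/k$ and $|\delta_i|+|\delta_j|\le40\chi/k$. $\square$

## 5. Examples

The first two examples attain the orders in Theorem 3.3, parts 1 and 2, and in Theorem 3.4. The third concerns the nonlinear stepsize of [10], which Definition 2.1 does not cover.

**Example 1. The sweep of PADM.** Let $R=t(L+\sqrt NI)$ with $t>0$. Then
$$
\xi^T\Sigma\xi\ge t(\mathbf 1^T\xi)^2+2t\sqrt N\|\xi\|^2,\qquad|(R\xi)_i|\le2t\sqrt N\|\xi\|,
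$$
so $\chi\le\max\{1/t,\ 2t\sqrt N\}$. On $(\mathrm M_1)$, the choice $t=1$ gives $\Gamma\le80\sqrt N$. On $(\mathrm M_0)$, the choice $t=N^{-1/4}$ gives $\Gamma\le80N^{1/4}$.

The exponents differ because (2) allows the penalty on the constraint to be tuned, but fixes the weight of $H$. Note also that the proximal weight used here on $(\mathrm M_0)$ is $\beta\sqrt N$. For equal weights, the condition $S\succ0$ requires more than $\beta(N-1)/2$.

**Example 2. A dyadic sweep.** We use the classical dyadic decomposition of partial sums, as in the Rademacher–Menshov inequality. First let $N=2^n$ with $n\ge1$. For $v\in\mathbb R^N$, put $v_0=0$ and
$$
\mathcal E(v)=n\,v_N^2+\sum_{l=0}^{n-1}\ \sum_{j=1}^{2^{n-l}}\big(v_{j2^l}-v_{(j-1)2^l}\big)^2 .
$$
Let $Y$ be the lower triangular matrix with $v^TYv=\mathcal E(v)$, and set $R=Y^{-1}$. For general $N\ge2$, take $n=\lceil\log_2N\rceil$ and use the leading $N\times N$ submatrix of this $R$.

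**Proposition 5.1.** *The dyadic sweep has $\Sigma\succ0$ and $\chi\le2\lceil\log_2N\rceil$.*

**Proof.** Both properties pass to leading submatrices, so let $N=2^n$. With $v=R\xi$ we have $\xi^T\Sigma\xi=2\mathcal E(v)$, which is positive for $\xi\neq0$.

For $i<N$, the binary expansion of $i$ writes $v_i$ as a sum of at most $n$ distinct differences occurring in $\mathcal E$. Hence $v_i^2\le n\mathcal E(v)$. This bound also holds for $i=N$.

Let $h^j=e_j+\dots+e_N$ for $1\le j\le N$. At each level $l$, exactly one difference of $h^j$ is nonzero, so $\mathcal E(h^j)=2n$. Since $Y$ is lower triangular,
$$
\mathbf 1^TYh^j=(h^j)^TYh^j=2n .
$$
The $h^j$ form a basis and all have last entry $1$. Therefore $\mathbf 1^T\xi=\mathbf 1^TYv=2nv_N$ for every $v$, and
$$
(\mathbf 1^T\xi)^2\le4n\mathcal E(v)=2n\,\xi^T\Sigma\xi.\qquad\square
$$

Corollary 4.4 now gives $\Gamma\le80\lceil\log_2N\rceil$ on both models. For the general problem (1), suppose that the $K_i$ have full column rank and take $\varepsilon=0$. For $0<\delta\le1$, Theorem 4.3 gives scaled infeasibility at most $\delta\Delta$ and Lagrangian gap at most $\delta\Delta^2$ after $O(\delta^{-1}\log N)$ iterations. Blocks with $x_i^*=0$ contribute nothing to the sum in $\Delta$, and they need not be known in advance.

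The matrix $Y$ has $O(N)$ nonzero entries. Products with $R$ and $R^T$, including the sums in Step 1, are obtained by sparse substitution. Besides its $N$ subproblems and the products $K_ix_i$, an iteration therefore needs $O(N)$ operations on vectors of the size of $\mu$.

**Example 3. The self-adaptive stepsize.** Consider $(\mathrm M_0)$ with $m=1$, $f_N(x_N)=\frac12x_N^2$, and all other blocks constrained to zero. The KKT point is $\omega^*=0$. The direct ADMM with $\beta=1$ halves $\lambda$ at every iteration.

Apply PADM with $Q=qI$. Let $U$ have ones above the diagonal and zeros elsewhere, and put $W=qI-\beta U$, $d=x-\tilde x$, $v=Wd$ and $r=\tilde x_N$. The correction of [10] becomes
$$
x^+=x-\alpha v,\qquad\lambda^+=\lambda-\alpha r,\qquad\alpha=\frac{d^TWd+\beta r^2}{\|v\|^2+r^2},
$$
and $S\succ0$ means that $\gamma:=\beta/q<2/(N-1)$.

**Proposition 5.2.** *Let $N\ge3$, and let $\beta,q>0$ satisfy $S\succ0$. There is a starting point with $\|\omega^0\|\le3$, supported on $(x_N,\lambda)$, such that $|\lambda^k|\ge\frac12$ for all $k\le\sqrt N/600$.*

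**Proof.** The predictor gives
$$
r=\frac{qx_N+\lambda}{1+\beta+q},\qquad v_N=qd_N=\frac{q\big((1+\beta)x_N-\lambda\big)}{1+\beta+q}. \tag{18}
$$
We choose the starting point and a number $a$ according to two cases.

- (i) If $q\beta\le\frac12$, let $(x_N^0,\lambda^0)=(1,1+\beta)$ and $a=2\beta$. Then $\beta^2\le\gamma/2$, and initially $(r,v_N)=(1,0)$.
- (ii) If $q\beta>\frac12$, let $(x_N^0,\lambda^0)=(1/q,-1)$ and $a=9/q$. Then $q^{-2}<2\gamma$, and initially $(r,v_N)=(0,1)$.

Since $\gamma<1$, in both cases $\|\omega^0\|\le3$ and $(2+\beta)a\le35\sqrt\gamma$. Also $(1+\gamma)^{N-1}<8$.

We prove by induction that $\alpha_k\le a$ for $k\le1/(300\sqrt\gamma)$. Assume this for all smaller indices. While $|r|,|v_N|\le2$, one step changes each of $x_N$, $\lambda$ and $r$ by at most $2a$. By (18), it changes $v_N$ by at most $2(2+\beta)a$. Hence, up to index $k$, the quantities $r$, $v_N$ and $\lambda$ stay within $\frac14$ of their initial values.

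In case (i), $|d_N|\le12\gamma k$ up to index $k$. For $i<N$ we have $d_i=x_i$ and
$$
x_i^+=(1-\alpha q)x_i+\alpha q\,\gamma\sum_{j>i}d_j,\qquad0\le\alpha q\le1 .
$$
This recursion preserves the bounds $|d_i|\le\gamma(1+\gamma)^{N-1-i}\cdot12\gamma k$. Summing them gives $\|d\|\le96\gamma k$, and so $d^TWd\le2q\|d\|^2\le\beta/4$. Therefore $\alpha_k\le\beta+d^TWd/r^2\le2\beta$.

In case (ii), the matrix $W^{-1}=q^{-1}(I-\gamma U)^{-1}$ has nonnegative entries. Its row and column sums are at most $(1+\gamma)^{N-1}/q$, so $\|W^{-1}\|\le8/q$. Since $|r|\le18k/q$ and $v_N^2\ge\frac12$,
$$
\alpha_k\le\frac8q+\frac{\beta r^2}{v_N^2}\le\frac{8+648\gamma k^2}q\le\frac9q .
$$
The induction is complete. The claim follows because $1/(300\sqrt\gamma)\ge\sqrt N/600$. $\square$

## 6. Conclusion

Among contractive stationary linear methods, no correction of the PADM sweep matches the direct ADMM on problems with two active blocks. The optimal loss is of order $\sqrt N$ under quadratic coupling and $N^{1/4}$ under a linear constraint. A dyadic sweep reduces both to $O(\log N)$, and under a linear constraint no sweep does better in order. The constants have not been optimized, and we make no claim about practical running times.

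The contraction hypothesis cannot simply be dropped on $(\mathrm M_1)$, where the uncorrected sweep is a descent method with $\Gamma\le1$. On $(\mathrm M_0)$ we do not know whether convergence alone forces $\Gamma$ to grow with $N$. Nonlinear corrections other than the one in Example 3 are also not covered.
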